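# Periodic Shifts for the Modified Gauss-Seidel Method: An Exact Convergence Criterion for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Gauss-Seidel (MGS) method for $Ax-|x|=b$ adds a diagonal shift to both parts of the Gauss-Seidel splitting. Its convergence has been proved under norm and $H$-matrix conditions. We let the shift vary from sweep to sweep and have entries of both signs, and we determine exactly when it can produce global convergence. A sequence of shifts, depending only on $A$, that gives convergence for every $b$ to a solution independent of the initial vector exists if and only if two conditions hold: the equation is uniquely solvable for every $b$, and each irreducible diagonal block of $A$ has a diagonal entry of modulus greater than one. The sequence can then be taken periodic, with the error halved in each period. The period is polynomial in the dimension and a condition parameter of $A$. The result concerns exact arithmetic, and the shifts constructed are not meant for practical use. Examples show that neither constant shifts nor nonnegative shifts suffice.

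**Keywords:** Absolute value equation · Gauss-Seidel splitting · Periodic shifts · Unique solvability · Convergence theory

## 1 Introduction

For $A=(a_{ij})\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we study the absolute value equation

$$Ax-|x|=b, \tag{1.1}$$

where $|x|$ is taken componentwise.

Equation (1.1) is equivalent to the linear complementarity problem and is NP-hard in general [1,2]. The matrices for which it has exactly one solution for every $b$ are known [3]. Rohn's sign accord algorithm [4] solves all these equations, but it solves linear systems and branches on the signs of its iterates. The convergence theory of splitting methods covers much smaller classes.

In [5], Edalatpour, Hezari and Salkuyeh introduced a Gauss-Seidel method for (1.1). In [6], Guo and Wu added a constant nonnegative diagonal shift $\Omega$ to the splitting and obtained the MGS method. They proved convergence under an infinity-norm condition, and when $A-I$ is an $H_+$-matrix. Their experiments showed that a shift can produce convergence where the unshifted method fails, and they left its choice open. Recent coordinate methods also require more than unique solvability, such as monotonicity [7] or a contraction condition [8].

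This raises the question of which equations can be solved by choosing the shift. We answer it for shifts that are fixed in advance but may vary with the sweep and have either sign. Unique solvability is the only obstruction, apart from one condition on the diagonal of $A$. That condition holds whenever the unshifted method is defined. No definiteness, diagonal dominance or condition on principal minors is needed, and the same shifts serve all $b$ and all initial vectors. To our knowledge, no necessary and sufficient criterion of this kind was known.

The proof uses one unknown as a memory. A small copy of a residual is sent to this unknown along the graph of $A$, amplified by a nearly singular shift, and passed on to the other unknowns. In this way the sweeps carry out a descent method for the residual norm. The main difficulty is that the amplification depends on signs that vary with $b$ and with the iterate.

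Several ingredients have precedents in linear problems and in optimization. Fisher and Fuller [9] obtained convergence of linear iterations from constant diagonal parameters, under a condition on nested principal minors. Signalling through the state and periodic gains are known in linear decentralized control [10,11]. Steps of opposite signs with a useful second-order effect appear in [12]. Our search directions are elementary vectors in the sense of Rockafellar [13], which were used for coordinate descent in [14].

Section 2 collects notation and three lemmas. Section 3 describes the method and proves the criterion, together with a local result for equations with several solutions. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, $e_i$ is the $i$th unit vector, and

$$r(x)=Ax-|x|-b.$$

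Let $\mathcal S$ be the set of diagonal matrices with entries in $[-1,1]$. For real $\alpha,\alpha'$ we can write $|\alpha'|-|\alpha|=s(\alpha'-\alpha)$ with $s\in[-1,1]$. We call $s$ the *slope*, and take it to be the common sign of $\alpha$ and $\alpha'$ if they have one. Thus

$$r(x')-r(x)=(A-S)(x'-x)\quad\text{for some }S\in\mathcal S. \tag{2.1}$$

The graph of $A$ has an arc $k\to i$ when $i\ne k$ and $a_{ik}\neq0$. Its strongly connected components are the *classes* of $A$. They index the irreducible diagonal blocks. We order them so that the rows in a class involve only unknowns of that class and of earlier classes.

**Lemma 1** ([3]; see also [2, Theorem 3]). *Equation (1.1) has a unique solution for every $b$ if and only if $A-S$ is nonsingular for every $S\in\mathcal S$.*

The next lemma is a special case of conformal decomposition [13].

**Lemma 2.** *For a vector $v$, let $\mathcal D$ consist of the vectors $\pm e_k$ and, for $k<l$ with $v_kv_l\ne0$, the vectors $\pm(v_le_k-v_ke_l)/(|v_k|+|v_l|)$. Let*

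$$\psi(z)=f^Tz+\alpha_0|v^Tz|+\sum_k\alpha_k|z_k|.$$

*For every $z\ne0$ there is $d\in\mathcal D$ with $\psi(d)\le\psi(z)/\|z\|_1$.*

*Proof.* If $v_kz_k>0>v_lz_l$, some vector of $\mathcal D$ supported on $\{k,l\}$ has the signs of $z$ there. Subtract a positive multiple of it until $z_k$ or $z_l$ vanishes. Repeat until no such pair remains, and split the remainder into coordinate vectors. This gives $z=\sum_j\theta_jd^j$ with $\theta_j>0$ and $d^j\in\mathcal D$, without cancellation in any coordinate or in $v^Tz$. Hence $\sum_j\theta_j=\|z\|_1$ and $\psi(z)=\sum_j\theta_j\psi(d^j)$. ∎

**Lemma 3.** *Let $\varphi:\mathbb R\to\mathbb R$ be $K$-Lipschitz, let $Z\subset\mathbb R$ have at most two points, and let $\alpha\ge0$. Let $\tau_0,\dots,\tau_m$ satisfy $|\tau_{j+1}-\tau_j|\le\ell$. Suppose that $\varphi(\tau_{j+1})\le\varphi(\tau_j)+\alpha$ whenever $\operatorname{dist}(\tau_j,Z)>2\ell$. Then*

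$$\varphi(\tau_m)\le\varphi(\tau_0)+m\alpha+12K\ell.$$

*Proof.* If $\varphi(\tau_m)>\varphi(\tau_0)$, the interval between these values is covered by the intervals $[\varphi(\tau_j),\varphi(\tau_{j+1})]$ of the increasing steps. Those with $\operatorname{dist}(\tau_j,Z)>2\ell$ have total length at most $m\alpha$. The others lie in the image under $\varphi$ of the $3\ell$-neighbourhood of $Z$, which has measure at most $12K\ell$. ∎

## 3 The MGS Method with Periodic Shifts

Write $A=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. Given real diagonal matrices $\Omega_k=\operatorname{diag}(\omega_{k1},\dots,\omega_{kn})$, the MGS iteration is

$$(\Omega_k+D-L)x^{(k+1)}-|x^{(k+1)}|=(\Omega_k+U)x^{(k)}+b,\qquad k=0,1,2,\dots \tag{3.1}$$

The shifts are *admissible* if $|\omega_{ki}+a_{ii}|>1$ for all $k$ and $i$. This is exactly the condition for the scalar equations in (3.1) to be uniquely solvable for all right-hand sides.

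One sweep of (3.1) consists of $n$ *updates*. The update $E_i(\omega)$ adds to $x_i$ the number $\Delta$ determined by

$$r_i(x+\Delta e_i)+\omega\Delta=0,\qquad\text{so that}\qquad \Delta=-\frac{r_i(x)}{\omega+a_{ii}-s}, \tag{3.2}$$

where $s$ is the slope between $x_i$ and $x_i+\Delta$. A *word* is a finite sequence of admissible updates. Every word fixes every solution, is Lipschitz in $x$ uniformly in $b$, and commutes with positive scaling of $(x,b)$.

**Theorem 1.** *For $A\in\mathbb R^{n\times n}$, the following statements are equivalent.*

*(a) There is a sequence of admissible shifts such that, for every $b$, the iterates (3.1) converge from all initial vectors to one and the same solution of (1.1).*

*(b) There is a periodic sequence of admissible shifts, with some period $p$, such that for every $b$ there is a solution $x^*$ with*

$$\|x^{(mp)}-x^*\|\le 2^{-m}\|x^{(0)}-x^*\|\qquad\text{for all }x^{(0)}\text{ and all }m\ge0. \tag{3.3}$$

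*(c) Equation (1.1) has a unique solution for every $b$, and every class of $A$ contains an index $i$ with $|a_{ii}|>1$.*

*If (c) holds, one can take $p\le C(n\kappa^3)^{42}$, where $C$ is an absolute constant and*

$$\kappa=\max\Big\{\|A\|+1,\ \max_{S\in\mathcal S}\|(A-S)^{-1}\|,\ \frac1{a_*-1}\Big\},\qquad a_*=\min_{\text{classes }\mathcal C}\ \max_{i\in\mathcal C}|a_{ii}|.$$

The middle term in $\kappa$ is the condition number of Zamani and Hladík [15]. We have not tried to optimize the exponent.

Statement (b) implies (a), because the sweeps are Lipschitz and fix $x^*$. We prove that (a) implies (c) in Section 3.1, and that (c) implies (b) in Sections 3.2–3.4.

### 3.1 Necessity

Assume (a). Every solution is fixed by every sweep, so the solution is unique.

Suppose that $|a_{ii}|\le1$ throughout some class. If the unknowns of the earlier classes start at the solution, they stay there. The unknowns of the given class then follow (3.1) for its diagonal block. We may therefore assume that $|a_{ii}|\le1$ for all $i$. Admissibility gives $\omega_{ki}\ne0$, so every sweep is a homeomorphism of $\mathbb R^n$.

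Fix $s\in\{\pm1\}^n$, put $S=\operatorname{diag}(s)$, and choose $b$ so that $x^*=s$. The closed sets

$$\{x^{(0)}:\ \|x^{(k)}-s\|\le\tfrac12\ \text{ for all }k\ge m\},\qquad m=0,1,\dots,$$

cover $\mathbb R^n$. By Baire's theorem one of them has an interior point, and so does its image after $m$ sweeps. For iterates from this image,

$$x^{(k+1)}-s=B_k(x^{(k)}-s),\qquad B_k=(\Omega_k+D-L-S)^{-1}(\Omega_k+U). \tag{3.4}$$

It follows that $B_k\cdots B_m\to0$. Taking determinants, we obtain for every $s\in\{\pm1\}^n$

$$\sum_{j=0}^k\sum_{i=1}^n\big(\log|\omega_{ji}|-\log|\omega_{ji}+a_{ii}-s_i|\big)\longrightarrow-\infty. \tag{3.5}$$

Now choose $s_i=\pm1$ at random with mean $a_{ii}$. By admissibility, $t\mapsto\log|\omega_{ji}+a_{ii}-t|$ is concave on $[-1,1]$. Jensen's inequality shows that every term in (3.5) has nonnegative expectation. This contradicts (3.5), since there are finitely many sign vectors. Hence (c) holds.

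### 3.2 Writing to and reading from one unknown

In Sections 3.2 and 3.3, $A$ is irreducible and $n\ge2$. Words may use the indices in any order, so we number the unknowns such that $|a_{11}|$ is the largest of the $|a_{ii}|$. Replacing $x_1$ by $-x_1$ negates the first column and the shifts at index 1. We may thus assume that $a=a_{11}>1$. Write

$$A=\begin{pmatrix}a&v^T\\ u&A'\end{pmatrix},\qquad x=\begin{pmatrix}x_1\\ y\end{pmatrix},\qquad c=b_1-v^Ty.$$

Then $r_1=ax_1-|x_1|-c$. The components of $y$ are indexed by $2,\dots,n$, and such vectors are regarded as vectors in $\mathbb R^n$ with first component zero.

For small $|t|$, let $T_i(t)=E_i(-1/t)$, with $T_i(0)$ the identity. By (3.2), its increment is

$$\Delta=t\,r_i(x+\Delta e_i)=t\,r_i(x)(1+O(t)). \tag{3.6}$$

In this subsection, the constants in $O(\cdot)$ may depend on $A$ and on parameters already fixed, but not on $x$, $b$ or $\zeta$.

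**Lemma 4 (writing).** *There are signs $\nu_2,\dots,\nu_n$ with the following property. Let the signal $\sigma$ be*

$$\beta^Tr(x)\ \text{ for a fixed }\beta\text{ with }\beta_1=0,\qquad\text{or}\qquad(\pm2+\nu_ks)\,r_k(x)\ \text{ with }k\ge2.$$

*For every tolerance $\epsilon>0$ and all sufficiently small $\lambda>0$, there is a word of at most $2n^2$ updates, none at index 1, that acts as follows for all $x$ and $b$. It moves $x$ by at most $\epsilon\|r(x)\|$, and it changes $c$ by $\lambda\hat\sigma$, where $|\hat\sigma-\sigma|\le\epsilon\|r(x)\|$. The number $s\in[-1,1]$ depends on $x$ and $b$, and equals $\operatorname{sgn}x_k$ if $|x_k|>\epsilon\|r(x)\|$.*

*Proof.* Take a shortest path $k=k_0\to k_1\to\dots\to k_m\to1$. Let $\sigma$ be $\alpha r_k$ or $(\alpha-s)r_k$, for a fixed real $\alpha$. We prove by induction on $j$ that the assertion holds with $x_{k_j}$ in place of $c$, for a word of at most $2j+3$ updates at $k_0,\dots,k_j$.

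For $j=0$, the signal $\alpha r_k$ is produced by $T_k(\lambda\alpha)$. For the other signal put $t=\sqrt\lambda$, and apply $T_k(t)$ and then $T_k(-t)$. Let $r'$ and $r''$ be the values of $r_k$ after these two updates, and let $s$ be the slope in the second. By (3.6), the increments are $tr'$ and $-tr''$, and $r''-r'=-(a_{kk}-s)tr''$. The total increment is therefore

$$t(r'-r'')=t^2(a_{kk}-s)r''.$$

A further update $T_k(\lambda(\alpha-a_{kk}))$ makes it $\lambda\big((\alpha-s)r_k(x)+O(t\|r(x)\|)\big)$. All these updates move $x_k$ by $O(t\|r(x)\|)$, which gives the statement about $s$.

Let $W$ be a word for the index $k_j$, with tolerance $\epsilon/2$ and a fixed parameter $\lambda_0$. Put $i=k_{j+1}$ and $t=\lambda/(\lambda_0a_{ik_j})$. Apply $T_i(-t)$, then $W$, then $T_i(t)$. Since the path is shortest, $x_{k_j}$ is the only unknown moved by $W$ that occurs in row $i$. By (3.6), the total increment of $x_i$ is

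$$t\,a_{ik_j}\lambda_0\hat\sigma+O(t^2\|r(x)\|)=\lambda\big(\hat\sigma+O(t\|r(x)\|)\big).$$

The first update leaves $x_k$ unchanged and changes the residual by $O(|t|\,\|r(x)\|)$. For small $\lambda$ this completes the induction.

Of the unknowns on the path, only $x_{k_m}$ occurs in $c$, with coefficient $-a_{1k_m}$. Rescaling $\lambda$ and taking $\nu_k=\operatorname{sgn}a_{1k_m}$ gives the signals $\beta_kr_k$ and $(\pm2+\nu_ks)r_k$. To obtain $\beta^Tr$, concatenate the words for $k=2,\dots,n$, with the same $\lambda$ and a smaller tolerance. ∎

**Lemma 5 (reading).** *Let $z_1=0$ and $\epsilon>0$. For all sufficiently large $M$, there is a word of at most $2n^2$ updates, none at index 1, that acts as follows for all $x$, $b$ and $\zeta\in\mathbb R$. It moves the point $x+M\zeta e_1$ by $\zeta z$, up to an error of norm at most $\epsilon(\|r(x)\|+|\zeta|)$.*

*Proof.* By concatenation, it suffices to treat $z=\alpha e_k$. We prove the assertion for any shortest path $k_0\to\dots\to k_m=k$, with $e_{k_0}$ in place of $e_1$ and at most $2m$ updates at $k_1,\dots,k_m$. Put $R=\|r(x)\|+|\zeta|$.

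Fix $M'$ and let $t=M'/(Ma_{k_1k_0})$. At $x+M\zeta e_{k_0}$, the residual in row $k_1$ is $r_{k_1}(x)+a_{k_1k_0}M\zeta$. Hence $T_{k_1}(t)$ moves $x_{k_1}$ by $M'\zeta+O(R/M)$. If $m=1$, take $M'=\alpha$.

If $m>1$, choose $M'$ and a word $W$ by induction, for the path from $k_1$ to $k$ and a smaller tolerance. Apply $T_{k_1}(t)$, then $W$, then $T_{k_1}(-t)$. The rows $k_2,\dots,k_m$ do not contain $x_{k_0}$, so $W$ acts as if $M\zeta e_{k_0}$ were absent. It produces the required move $\zeta z$. After $W$ the point is $x+M\zeta e_{k_0}+O(R)$, so the last update moves $x_{k_1}$ by $-M'\zeta+O(R/M)$. Taking $M$ large finishes the proof. ∎

### 3.3 Descent of the residual

Assume (c). The update $E_1(0)$ leaves $y$ unchanged and maps onto the surface $r_1=0$, on which

$$x_1=\xi(y)=\frac{ac+|c|}{a^2-1}.$$

In particular, $\xi$ has the sign of $c$, and $|\xi|\ge|c|/(a+1)$. We identify a point of this surface with $y$ and write $G(y)=(r_2,\dots,r_n)^T$ for its residual. Then

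$$G(y')-G(y)=J(s)(y'-y),\qquad J(s)=A'-\operatorname{diag}(s_2,\dots,s_n)-\frac{a+s_1}{a^2-1}\,uv^T, \tag{3.7}$$

where $s_1$ is the slope between the two values of $c$, and $s_2,\dots,s_n$ are the slopes for the components of $y$.

For $s\in[-1,1]^n$, the coefficient of $uv^T$ lies between $1/(a+1)$ and $1/(a-1)$. So $J(s)$ is a Schur complement in some $A-S$ with $S\in\mathcal S$, and $J(s)^{-1}$ is a submatrix of $(A-S)^{-1}$. Put $K=\lceil K_0n\kappa^3\rceil$, where $K_0$ is a large absolute constant. Then $n$, $a+1$, $\|J(s)\|$ and $\|J(s)^{-1}\|$ are all at most $K$.

We also write

$$J(s)=J(0)-\sum_{i=1}^ns_if_iq_i^T,$$

with $f_i=q_i=e_i$ for $i\ge2$, $f_1=u/\|u\|$ and $q_1=\|u\|v/(a^2-1)$. Thus $\|f_i\|=1$ and $\|q_i\|\le K$. In the variable $y$, the set $x_i=0$ is a hyperplane with normal $q_i$.

Let $\mathcal D$ be the set in Lemma 2 for this $v$. It has at most $n^2$ elements. Each $d\in\mathcal D$ has $\|d\|\le1$, and $q_i^Td\ne0$ for at most two indices $i$. Put

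$$\delta=K^{-9},\qquad N=K^{10},\qquad h=K^{-23},\qquad \ell=100Kh.$$

For the rest of this subsection, the constants in $O(\cdot)$ are absolute. The words depend on a tolerance $\epsilon$, which will be small. We write $o(1)$ for quantities that tend to zero with $\epsilon$, uniformly in $b$ and in the points considered.

**Lemma 6.** *For each $d\in\mathcal D$ there is a word $Q_d$ of $O(n^2N)$ updates, independent of $b$, that preserves the surface $r_1=0$ and has the following property. Suppose $g=G(y^0)$ has norm 1 and $\|y-y^0\|\le\delta/(2K)$. Then $Q_d$ maps $y$ to $y+\tau d+o(1)$, where $|\tau|\le\ell$ and*

$$\tau=-h\gamma\,g^TJ(s)d+O(hK\delta) \tag{3.8}$$

*for some $\gamma\in[1,2]$ and $s\in[-1,1]^n$. Moreover, $s_i$ is the sign of $x_i$ at $y$, unless the segment $y+[-\ell,\ell]d$ comes within $o(1)$ of the hyperplane $x_i=0$.*

*Proof.* We build $Q_d$ from transfers, which are grouped into runs. The bound on the total movement in Step 3 shows inductively that each transfer starts within $\delta/K$ of $y^0$. At such points,

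$$\|G-g\|\le\delta,\qquad|\xi-\xi(y^0)|\le1. \tag{3.9}$$

*Step 1: transfers.* Given a signal $\sigma$, a vector $z$, a sign $\varsigma$ and a number $M$, put $\eta=\lambda/M$. A *transfer* starts on the surface $r_1=0$, with $x_1=\xi$, and has four parts.

1. Write $\sigma$ by Lemma 4, with tolerance $\epsilon$. Then $r_1=-w$, where $w=\lambda\hat\sigma$.
2. Apply $E_1(\varsigma(1+\eta)-a)$, which is admissible.
3. Read by Lemma 5, with vector $\varsigma z$ and tolerance $\epsilon\lambda$.
4. Apply $E_1(0)$.

Only finitely many signals and vectors will occur, and they do not depend on $\epsilon$. Given $\epsilon$, we choose one $\lambda\le1$ for all the signals. We then choose $M_1\ge\max\{\delta^{-2},1/\epsilon\}$ so that Lemma 5 applies to all the vectors whenever $M\ge M_1$. Put $M_{j+1}=6\delta^{-2}M_j$. The number $M$ will always be one of the $M_j$, so $\eta=o(1)$.

The function $\phi(t)=(1+\eta)t-|t|$ has derivative $\eta$ for $t>0$ and $2+\eta$ for $t<0$. By (3.2), the increment $\Delta$ in part 2 satisfies

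$$\phi(\varsigma\xi+\varsigma\Delta)-\phi(\varsigma\xi)=w.$$

Hence $\Delta=\varsigma\chi M\hat\sigma$ for a *gain* $\chi\in(0,1]$, and

$$\begin{aligned}
&\chi\le\eta&&\text{if }\varsigma\xi<0\text{ and }|w|\le2|\xi|,\\
&\chi=1&&\text{if }\varsigma\xi>0\text{ and }M\hat\sigma\ge-|\xi|,\\
&\chi\le\frac{|\xi|}{M|\hat\sigma|}+\eta&&\text{if }\varsigma\xi>0\text{ and }\hat\sigma<0.
\end{aligned} \tag{3.10}$$

The last line follows from $|\Delta|\le|\xi|+|w|/2$. By Lemma 5 with $\zeta=\varsigma\chi\hat\sigma$, the transfer changes

$$y\ \text{ by }\ \chi\hat\sigma z+o(1),\qquad c\ \text{ by }\ \lambda\hat\sigma-\chi\hat\sigma\,v^Tz+\lambda\,o(1). \tag{3.11}$$

*Step 2: runs.* Let $\beta$ be a unit vector with $\beta_1=0$, and let $H$ be a real *amplitude*. Choose $\pi=\pm1$ with $\pi Hv^Td\le0$. A *run* has $N$ rounds. Round $j$ begins with a *drift*, which writes the signal $24\pi\beta^Tr$ and applies $E_1(0)$. It continues with one or two transfers, with $z=(H/N)d$ and $M=M_j$. There are three types of run.

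| Type | Transfers | Signal | Multiplier $\mu$ |
|---|---|---|---|
| I | $\varsigma=1$, then $\varsigma=-1$ | $2\beta^Tr$ | $2$ |
| II, with $\beta=\pm e_k$ | $\varsigma=1$, then $\varsigma=-1$ | $(2\pm\nu_ks)\beta^Tr$ | $2\pm\nu_ks$ |
| III | $\varsigma=1$ only | $2\beta^Tr$ | $1+s$ |

Define

$$\rho=\beta^Tg,\qquad\theta=\frac1N\#\{j\le N:\ |\xi(y^0)|\ge6M_j\},\qquad\Gamma(\rho)=\max\{\rho,\theta\rho\}.$$

The number $\theta\in[0,1]$ is the same for all runs. We claim that a run moves $y$ by $\tau'd+o(1)$, where

$$\tau'=H\mu\,\Gamma(\rho)+O(|H|\delta). \tag{3.12}$$

Here $\mu$ is as in the table, for some $s\in[-1,1]$. This $s$ is the sign of $x_k$ in type II, and of $x_1$ in type III, if that unknown keeps one sign and stays away from zero at the start of every transfer in the run.

If $|\rho|\le2\delta$, then $\hat\sigma=O(\delta)$ in every transfer, and (3.12) holds for any $s$. Suppose $|\rho|>2\delta$. By (3.9), for small $\epsilon$, the value $\hat\sigma$ in every transfer has the sign of $\rho$ and satisfies $\delta/2\le|\hat\sigma|\le5|\rho|$.

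We first show that few rounds take place near $c=0$. Put $\tilde c=\pi\operatorname{sgn}(\rho)\,c$ and $\Lambda=\lambda|\rho|$. A drift increases $\tilde c$ by at least $11\Lambda$. By the choice of $\pi$, the term $-\chi\hat\sigma v^Tz$ in (3.11) cannot decrease $\tilde c$. A transfer therefore decreases $\tilde c$ by at most $5\Lambda$.

Let $\tilde c_j$ be the value at the start of round $j$. Then $\tilde c_{j+1}\ge\tilde c_j+\Lambda$, and the transfers of round $j$ start at values in $[\tilde c_j,\tilde c_{j+1}+10\Lambda]$. Consequently, in all but $O(K)$ rounds, $c$ has the same sign at the start of each transfer and satisfies $|c|\ge3K\Lambda$ there.

In such a round $|\xi|\ge3\Lambda$, so $|w|\le2|\xi|$. By (3.10), a transfer with $\varsigma\xi<0$ has gain $o(1)$. For a transfer with $\varsigma\xi>0$, (3.9) and (3.10) give

- $\chi=1$, if $\rho>0$ or $|\xi(y^0)|\ge6M_j$;
- $\chi=O(\delta)$, if $\rho<0$ and $|\xi(y^0)|\le\delta^2M_j$.

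The intervals $(\delta^2M_j,6M_j)$ are disjoint, so these cases cover all but at most one $j$.

The $O(K)$ exceptional rounds contribute $O(|H|K/N)=O(|H|\delta)$ to $\tau'$. Each remaining round contributes $(H/N)(\mu_j\rho+O(\delta))$ in the first case and $(H/N)O(\delta)$ in the second. Here $\mu_j$ has the form in the table. In type III it equals $2$ if $\xi>0$ and $0$ if $\xi<0$. Averaging the $\mu_j$ proves (3.12).

*Step 3: combination.* In this step we omit errors $O(|H|\delta)$ in the distance moved along $d$. A run of type I with amplitude $H/2$ moves by $H\Gamma(\rho)$. Each of the following pairs moves by $Hs\Gamma(\rho)$:

- type II with amplitude $\pm\nu_kH$, followed by type I with amplitude $\mp\nu_kH$;
- type III with amplitude $H$, followed by type I with amplitude $-H/2$.

Perform any of these three operations for $(\beta,H)$ and then for $(-\beta,-H)$. With $\gamma=1+\theta$, we have

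$$\Gamma(\rho)-\Gamma(-\rho)=\gamma\rho,\qquad s\Gamma(\rho)-s'\Gamma(-\rho)=\gamma\bar s\rho,$$

where $\bar s$ is a convex combination of $s$ and $s'$. We can thus move by $H\gamma\,\beta^Tg$ for any unit vector $\beta$, and by $H\gamma s_i\,f_i^Tg$ for any $i$.

Let $Q_d$ consist of the first kind of move, with $H\beta=-hJ(0)d$, and the second kind, with $H=hq_i^Td$, for each $i$ with $q_i^Td\ne0$. Their sum is (3.8). If $q_i^Td=0$, the value of $s_i$ does not affect (3.8), and we take it to be the sign of $x_i$.

There are at most ten runs, each with amplitude at most $Kh$ in modulus. Since $|\chi\hat\sigma|\le5$, the total distance travelled along $d$ is at most $\ell$. This justifies (3.9) and gives the statement about the signs. ∎

A *cycle* is the word that, for each $d\in\mathcal D$ in turn, applies $Q_d$ exactly $K^9$ times.

**Lemma 7.** *If $\epsilon$ is sufficiently small, then for all $b$ and $y^0$ a cycle maps $y^0$ to a point $y^1$ with*

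$$\|G(y^1)\|^2\le\big(1-\tfrac12K^{-18}\big)\|G(y^0)\|^2.$$

*Proof.* If $G(y^0)=0$, nothing moves. Otherwise scale $(x,b)$ so that $g=G(y^0)$ has norm 1. The total movement during the cycle is at most $n^2K^9\ell+o(1)=O(K^{-11})$, so Lemma 6 applies throughout. We follow the $K$-Lipschitz function $\Phi(y)=g^TG(y)$.

Fix $d$, and let $\bar y$ be the point at which its turn begins. The iterates are $\bar y+\tau_jd+o(1)$, with $\tau_0=0$ and $|\tau_{j+1}-\tau_j|\le\ell$. Put $\varphi(\tau)=\Phi(\bar y+\tau d)$. Let $Z$ be the set of values of $\tau$ at which this line meets a hyperplane $x_i=0$ with $q_i^Td\ne0$. It has at most two points.

Suppose $\operatorname{dist}(\tau_j,Z)>2\ell$. Then $\varphi$ is affine on $[\tau_j-\ell,\tau_j+\ell]$. For small $\epsilon$, its derivative there is $g^TJ(s)d$, with the same $s$ as in (3.8). Hence

$$\varphi(\tau_{j+1})-\varphi(\tau_j)=-h\gamma\,(g^TJ(s)d)^2+O(hK^2\delta).$$

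By Lemma 3, the turn of $d$ increases $\Phi$ by at most $O(K^2h)+o(1)$.

Next we find one direction that gives a substantial decrease. The set $\{J(s)^Tg:\ s\in[-1,1]^n\}$ is compact and convex, and its points have norm at least $1/K$. Let $z$ be the unit vector opposite to its point of least norm. Then

$$\psi(z):=\max_s g^TJ(s)z=g^TJ(0)z+\sum_i|f_i^Tg|\,|q_i^Tz|\le-\frac1K. \tag{3.13}$$

Since $\|z\|_1\le K$, Lemma 2 gives $d\in\mathcal D$ with $g^TJ(s)d\le-K^{-2}$ for every $s$. For this $d$, (3.8) gives $\tau_{j+1}-\tau_j\ge hK^{-2}/2$ at every step. By (3.7), $\varphi$ decreases at rate at least $K^{-2}$ along the whole line. This turn therefore decreases $\Phi$ by at least $\frac12K^{5}h-o(1)$.

Summing over all directions gives

$$\Phi(y^1)-\Phi(y^0)\le-\tfrac12K^{-18}+O(K^{-19})+o(1).$$

Finally,

$$\|G(y^1)\|^2=1+2\big(\Phi(y^1)-\Phi(y^0)\big)+\|G(y^1)-g\|^2,$$

and the last term is $O(K^{-20})$. The assertion follows by taking $K_0$ large and then $\epsilon$ small. ∎

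### 3.4 Completion of the proof and consequences

*Proof that (c) implies (b).* First let $A$ be irreducible with $n\ge2$. Apply $E_1(0)$ and then $K^{19}$ cycles. This word $W$ has $O(n^4K^{38})$ updates. By Lemma 7, (2.1) and (3.7),

$$\|W(x)-x^*\|\le\kappa e^{-K/4}\|G(y)\|\le\vartheta\|x-x^*\|,\qquad\vartheta=K^2e^{-K/4}. \tag{3.14}$$

For $n=1$, the update $E_1(0)$ solves the equation exactly.

For general $A$, the inverse of a diagonal block of $A-S$ is a submatrix of $(A-S)^{-1}$. Each diagonal block of $A$ therefore satisfies (c), with parameter at most $\kappa$, and we may use the same $K$ for all blocks. Apply the corresponding words class by class, in the order fixed in Section 2.

Let $\varepsilon$ be the norm of the initial error, and let $\varepsilon_j$ be the norm of the error in the first $j$ classes after they have been treated. With the earlier classes held fixed, the solution of the equations of class $j$ is within $\kappa^2\varepsilon_{j-1}$ of the corresponding part of $x^*$. Since (3.14) holds for every right-hand side,

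$$\varepsilon_j\le3\kappa^2\varepsilon_{j-1}+\vartheta\varepsilon,\qquad\varepsilon_0=0.$$

The final error is at most $(4\kappa^2)^n\vartheta\varepsilon$, which is at most $\varepsilon/4$ for large $K_0$. The combined word has $O(K^{42})$ updates.

It remains to turn updates into sweeps. Replace each update $E_i(\omega)$ by a full sweep with shift $\omega$ at index $i$ and a large shift $\omega_\infty$ at all other indices. By (3.2), each inserted update moves the point by $O(\|r\|/\omega_\infty)$. The finitely many original updates are Lipschitz uniformly in $b$ and fix $x^*$. So the final point changes by at most $C'\|x-x^*\|/\omega_\infty$, where $C'$ is independent of $x$ and $b$.

For large $\omega_\infty$, the resulting $p=O(K^{42})$ sweeps are admissible and halve the error. Repeating them periodically gives (3.3). This proves Theorem 1. ∎

**Corollary 1.** *Suppose $|a_{ii}|>1$ for all $i$, so that the unshifted Gauss-Seidel method is defined. Then some periodic sequence of admissible shifts gives (3.3) for every $b$ if and only if (1.1) is uniquely solvable for every $b$.*

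The construction also gives a local result when there are several solutions. Call a solution $x^*$ *regular* if $A-S$ is nonsingular for every $S=\operatorname{diag}(s)\in\mathcal S$ that has $s_i=\operatorname{sgn}x_i^*$ whenever $x_i^*\ne0$.

**Theorem 2.** *Let $A$ be irreducible, with $|a_{ii}|>1$ for some $i$. There is a periodic sequence of admissible shifts, depending only on $A$, with the following property. For every $b$ and every regular solution $x^*$, the inequality in (3.3) holds for all $x^{(0)}$ in a neighbourhood of $x^*$.*

*Proof.* The case $n=1$ is immediate, so let $n\ge2$. The matrices $S$ associated with a regular solution form a face of the cube $\mathcal S$. In the definition of $\kappa$, take the maximum of $\|(A-S)^{-1}\|$ only over the faces on which $A-S$ is nonsingular throughout. Build the shifts as above. Lemmas 4–6 do not use nonsingularity.

During one period, the iterates stay within a constant multiple of the initial error from $x^*$. If that error is small, each hyperplane $x_i=0$ with $x_i^*\ne0$ is far from the iterates compared with their residuals. The vectors $s$ in (3.7) and (3.8), at the points used in the proof, then lie in the face associated with $x^*$. Restrict the maximum in (3.13) to this face. The function $\psi$ still has the form required by Lemma 2, and $\|J(s)^{-1}\|\le K$ on the face. Lemma 7, estimate (3.14) and the passage to sweeps now apply near $x^*$. ∎

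## 4 Examples

The following examples show that the diagonal condition is a real restriction, and that both negative and varying shifts are needed. In each case $\|A^{-1}\|_\infty<1$, so (1.1) is uniquely solvable for every $b$ by Lemma 1.

**Example 1 (the diagonal condition).** Let

$$A=\begin{pmatrix}0&2\\2&0\end{pmatrix}.$$

There is one class, and its diagonal is zero. By Theorem 1, no sequence of admissible shifts, periodic or not, gives convergence for all $b$ and all initial vectors.

**Example 2 (negative shifts are needed).** Let

$$A=\begin{pmatrix}2&-4\\-4&2\end{pmatrix},\qquad b=0,$$

so that $x^*=0$. If $x_1,x_2\ge1$ and $\omega\ge0$, an update gives a new component of at least $(\omega+4)/(\omega+1)>1$. Hence every sequence of nonnegative shifts fails from $x^{(0)}=(1,1)^T$. Corollary 1 gives convergence once negative shifts are allowed.

**Example 3 (varying shifts are needed).** For $\alpha>4$, let

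$$A=\alpha\begin{pmatrix}1&1&1/2\\1&1&1\\2&1&1\end{pmatrix},\qquad A^{-1}=\frac1\alpha\begin{pmatrix}0&-1&1\\2&0&-1\\-2&2&0\end{pmatrix}.$$

We show that for every constant admissible $\Omega$, of any signs, there is a $b$ whose solution is an unstable fixed point.

For $s\in\{\pm1\}^3$, let $B(s)$ be the matrix in (3.4). It describes the iteration near the solution $x^*=s$, and

$$(I-B(s))^{-1}=(A-S)^{-1}(\Omega+D-L-S).$$

If $B(s)$ has spectral radius at most 1, each eigenvalue of this matrix has real part at least $1/2$, so its trace is at least $3/2$. Consider

$$F(s)=\frac{d}{dt}\det\big(A-S+t(\Omega+D-L-S)\big)\Big|_{t=0}.$$

This is the same trace multiplied by $\det(A-S)>0$. Since $F$ is affine in each $s_i$, its average over the sign vectors is

$$F(0)=\det A\cdot\operatorname{tr}\big(A^{-1}(\Omega+D-L)\big).$$

The diagonal of $A^{-1}$ is zero, and $\operatorname{tr}(A^{-1}(D-L))=-1+2-1=0$. Thus $F(0)=0$ for every $\Omega$, and some $B(s)$ has spectral radius greater than 1.

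For large $\alpha$, period two suffices. Take

$$\Omega_0=\alpha\operatorname{diag}(0,-2,0),\qquad\Omega_1=\alpha\operatorname{diag}(-\tfrac32,1,0).$$

For every $b$, the error obeys the recursion (3.4), with $S$ replaced by a matrix in $\mathcal S$ that depends on the iterate. With $S=0$, the first sweep maps an error $z$ to $(z_2+z_3/2)(-1,1,1)^T$, and the second sweep maps this vector to zero. The matrices $S$ perturb each sweep by $O(1/\alpha)$. Two sweeps therefore multiply the norm of the error by $O(1/\alpha)$, uniformly in $b$ and $x^{(0)}$.

## 5 Conclusion

We have determined the matrices for which a prescribed sequence of diagonal shifts makes the MGS method globally convergent for every right-hand side. The equation must be uniquely solvable, and each irreducible block must have a diagonal entry of modulus greater than one. Under these conditions a periodic sequence of polynomial length gives linear convergence.

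The test matrices of [6] have an eigenvalue in $[-1,1]$, so they fail the first condition and no shift sequence has property (a) for them. Theorem 2 still gives local convergence to each of their regular solutions.

Our bound counts sweeps in exact arithmetic. The construction uses very large and nearly singular shifts, and we make no claim about its stability under rounding. It remains open whether polynomial periods can be achieved with shifts of moderate size, and which matrices can be treated with scalar shifts $\Omega_k=\alpha_kI$.
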